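# Stochastic Non-convex Ordinal Embedding with Degree-Aware Variance Reduction: The Optimal Rate for Every Comparison Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex ordinal embedding minimizes the average of $N$ losses, one per relative comparison. Ma et al. proved an $\mathcal O(1/T)$ rate for this problem using SVRG with a stabilized Barzilai-Borwein (SBB) step size. Later methods find a point of gradient norm $\delta$ with $\mathcal O(N+\sqrt N L\Delta/\delta^2)$ evaluations, where $L$ is the smoothness constant and $\Delta$ the initial gap. This is optimal for unstructured finite sums, but a comparison involves at most four objects. We propose an algorithm called DVR-SBB, which (a) replaces $\sqrt N$ by an explicit quantity $\Phi^*$ of the comparison hypergraph, and (b) can tune its own stabilizer without knowing $L$. For triplets and quadruplets, $\Phi^*\asymp\frac1N\sum_vD_v^{3/2}$, where $D_v$ is the number of comparisons involving object $v$. The gain over the bound for PAGE with the best importance sampling can be of order $N^{1/6}$. Moreover, we prove a matching dimension-free lower bound for every hypergraph and all randomized algorithms.

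## Introduction

Ordinal embedding places $n$ objects in a Euclidean space using only answers to questions such as:

*"Are objects $i$ and $j$ more alike than objects $l$ and $k$?"*

Standard smooth models include Crowd Kernel Learning (CKL) [1] and Stochastic Triplet Embedding (STE and TSTE) [2]. Optimizing them over the coordinates gives a non-convex sum of $N$ losses.

Ma et al. [3] solved this problem by SVRG [4] with a stabilized version of the Barzilai-Borwein step size of [5]. Their main theorem gives an $\mathcal O(1/T)$ rate for a sufficiently large epoch length $m$. However, their step size may be as small as $1/(m(L+\epsilon))$, where $\epsilon$ is the stabilizer. The guarantee after $S$ epochs is then of order $(L+\epsilon)\Delta/S$, which corresponds to order $NL\Delta/\delta^2$ evaluations. The journal version [6] adds mini-batches and the Polyak-Łojasiewicz case.

For general finite sums, the coefficient of $L\Delta/\delta^2$ is $N^{2/3}$ for tuned SVRG [7, 8]. SPIDER [9] and PAGE [10] reduce it to $\sqrt N$ using the recursive estimator of [11]. Tyurin et al. [12] sharpened PAGE through non-uniform sampling, and parameter-free variants appear in [13, 14]. Recently, Peng, Tang and Jia [15] proved that $\sqrt N$ is optimal for individually smooth components.

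That lower bound lets every component depend on every variable. In ordinal embedding, each loss depends on a few known objects, and some objects may be compared much more often than others. Such sparsity has long been used in parallel convex optimization [16, 17]. To our knowledge, the cost of finding a stationary point has not been determined for a prescribed sparsity pattern. Our contributions are as follows.

- We propose degree-aware variance reduction with the SBB step size (DVR-SBB). Its rate is $8\Phi^*L\Delta/T$, with three evaluations per iteration on average. The factor $\Phi^*$ never exceeds the corresponding factor for importance-sampled PAGE, and can be polynomially smaller.
- We give a self-tuning version that accepts any initial stabilizer and needs smoothness only near a sublevel set.
- We prove that $\Phi^*$ is optimal, up to an absolute constant, for each comparison hypergraph. This holds whenever the upper bound exceeds a constant number of passes over the data, and for comparisons of any size.

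## Stochastic Ordinal Embedding

### A. Problem Description

Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\mathbf x_1,\dots,\mathbf x_n$, and let $\mathcal P$ be a list of $N$ comparisons. We consider

$$\min_{\mathbf X}\ F(\mathbf X)=\frac1N\sum_{p\in\mathcal P}f_p(\mathbf X).\tag{1}$$

Each comparison involves a nonempty set of at most $\omega$ objects, with $\omega=4$ for quadruplets. We write $v\in p$ if $p$ involves $v$, and $\mathbf X_p$ for the corresponding rows. The loss $f_p$ is differentiable and depends only on $\mathbf X_p$. Vectors and embeddings carry the Euclidean norm.

The losses are *$L$-smooth on a set $U$* if

$$\|\nabla f_p(\mathbf X)-\nabla f_p(\mathbf Y)\|\le L\|\mathbf X_p-\mathbf Y_p\|\qquad(p\in\mathcal P,\ \mathbf X,\mathbf Y\in U).\tag{2}$$

When $U$ is the whole space we simply say $L$-smooth. This is the componentwise assumption that [3] uses through [7] and that [6] states explicitly.

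We assume $F(\tilde{\mathbf X}^0)-\inf F\le\Delta$ at the initial point. A point is *$\delta$-stationary* if $\|\nabla F\|\le\delta$. One *evaluation* returns $f_p(\mathbf X)$ and $\nabla f_p(\mathbf X)$.

For $p=(i,j,l,k)$, put $A=\|\mathbf x_i-\mathbf x_j\|^2$, $B=\|\mathbf x_l-\mathbf x_k\|^2$ and $\sigma(t)=\log(1+e^t)$. With a parameter $\beta>0$, the usual negative log-likelihoods are

$$f_p^{\rm ckl}=\sigma\Big(\log\frac{\beta+A}{\beta+B}\Big),\qquad f_p^{\rm tste}=\sigma\Big(\frac{\beta+1}2\log\frac{\beta+A}{\beta+B}\Big),\qquad f_p^{\rm ste}=\sigma(A-B).$$

### B. The Comparison Hypergraph

Let $D_v=|\{p:v\in p\}|$ and $D_{\max}=\max_vD_v$. Positive *rates* $r=(r_p)$ are *admissible* if

$$\sum_{p\ni v}r_p^{-2}\le1\quad\text{for every object }v.\tag{3}$$

In other words, $(r_p^{-2})$ is a fractional matching of the hypergraph. Define

$$\Phi(r)=\frac1N\sum_pr_p,\qquad\Phi^*=\min_{r\text{ admissible}}\Phi(r).\tag{4}$$

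Admissibility forces $r_p\ge1$, so $\Phi^*\ge1$. The convex program (4) does not involve the losses. For ordinal embedding, an explicit choice is within a factor of four of its optimum.

**Lemma 1.** *The rates $\bar r_p=\max_{v\in p}\sqrt{D_v}$ are admissible, and*

$$\frac1{\omega N}\sum_vD_v^{3/2}\le\Phi^*\le\Phi(\bar r)\le\min\Big\{\sqrt{D_{\max}},\ \frac1N\sum_vD_v^{3/2}\Big\}.$$

## Degree-Aware Variance Reduction with Stabilized BB Step Size

### A. Motivation

Suppose we store one gradient estimate per comparison and refresh comparison $p$ at a rate proportional to $r_p$. Its squared error should then be proportional to $r_p^{-2}$ times the squared speed of the objects in $p$. If different errors are uncorrelated, object $v$ contributes to the total error with weight $\sum_{p\ni v}r_p^{-2}$. This leads to condition (3).

Stale gradients alone have correlated errors. We therefore add an amplified gradient difference at each refresh, as in the MSVR estimator of Jiang et al. [18], and sample the comparisons independently, as in [19]. A related table-based estimator appears in [20].

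### B. The Algorithm

Fix admissible rates, write $\Phi=\Phi(r)$, and set $\pi_p=r_p/(N\Phi)$. Since $\sum_p\pi_p=1$, an iteration samples one comparison on average.

For snapshots $\tilde{\mathbf X}^s$ with $\mathbf g^s=\nabla F(\tilde{\mathbf X}^s)$, we use

$$\eta_s=\frac1{\kappa_s+\epsilon_s},\qquad\kappa_s=\frac{|\langle\tilde{\mathbf X}^s-\tilde{\mathbf X}^{s-1},\mathbf g^s-\mathbf g^{s-1}\rangle|}{\|\tilde{\mathbf X}^s-\tilde{\mathbf X}^{s-1}\|^2}.\tag{5}$$

Here $\kappa_0=0$, and $\kappa_s=\kappa_{s-1}$ if the two snapshots coincide. This is the SBB step size of [3] without its factor $1/m$.

> **Algorithm 1 (DVR-SBB).** Input: $\epsilon>0$, $m$, $S$, $\tilde{\mathbf X}^0$.
>
> For $s=0,\dots,S-1$:
>
> 1. Set $\mathbf X_0=\tilde{\mathbf X}^s$ and $\mathbf h_p=\nabla f_p(\mathbf X_0)$ for all $p$. Compute (5) with $\epsilon_s=\epsilon$.
> 2. For $t=0,\dots,m-1$, set $\mathbf V_t=\frac1N\sum_p\mathbf h_p$ and $\mathbf X_{t+1}=\mathbf X_t-\eta_s\mathbf V_t$. Then, independently for each $p$, with probability $\pi_p$ set
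> $$\mathbf h_p\leftarrow\nabla f_p(\mathbf X_t)+\pi_p^{-1}\big(\nabla f_p(\mathbf X_{t+1})-\nabla f_p(\mathbf X_t)\big).$$
> 3. Set $\tilde{\mathbf X}^{s+1}=\mathbf X_m$.
>
> Output: $\mathbf X_{\rm out}$, uniform among the points $\mathbf X_0,\dots,\mathbf X_{m-1}$ of all epochs.

A refresh changes at most $\omega$ rows of $\mathbf V_t$. With the usual lazy row updates and geometric waiting times, each evaluation of the losses above costs $\mathcal O(d)$ arithmetic operations. The table occupies $\mathcal O(N\omega d)$ memory.

To remove the need to know $L$, we combine normalized steps [9, 21] with an accept/reject rule of the kind analyzed in [22].

> **Algorithm 2 (self-tuning DVR-SBB).** Input: any $\epsilon_0>0$, $\delta$, $\tilde{\mathbf X}^0$.
>
> For $s=0,1,\dots$:
>
> 1. Run steps 1–2 above with stabilizer $\epsilon_s$, $m=N$, and the update $\mathbf X_{t+1}=\mathbf X_t-\eta_s\delta\,\mathbf V_t/\|\mathbf V_t\|$. Do not move if $\mathbf V_t=0$.
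> 2. Draw $\mathbf Y$ uniformly from $\mathbf X_0,\dots,\mathbf X_{N-1}$. If $\|\nabla F(\mathbf Y)\|\le\delta$, return $\mathbf Y$.
> 3. If $F(\mathbf X_N)\le F(\mathbf X_0)-N\eta_s\delta^2/4$, *accept*: set $\tilde{\mathbf X}^{s+1}=\mathbf X_N$ and $\epsilon_{s+1}=\epsilon_s/2$. Otherwise *reject*: set $\tilde{\mathbf X}^{s+1}=\tilde{\mathbf X}^s$ and $\epsilon_{s+1}=2\epsilon_s$.

### C. Convergence Results

**Theorem 1.** *Let the losses be $L$-smooth and let $\epsilon\ge3\Phi L$. For all $m,S\ge1$, with $T=mS$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\mathbf X_{\rm out})\|^2\le\frac{2(L+\epsilon)\Delta}{T}.$$

*For $\epsilon=3\Phi L$, the bound is at most $8\Phi L\Delta/T$. If also $m=N$, then $\mathbb E\|\nabla F(\mathbf X_{\rm out})\|^2\le\delta^2$ is reached within $3N+24\Phi L\Delta/\delta^2$ expected evaluations.*

Unlike [3, Theorem 1], this result requires neither bounded gradients nor a lower bound on $m$, and its constant does not deteriorate with $m$. The gain comes from the estimator, since the proof uses only $0\le\kappa_s\le L$ about the curvature term.

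**Theorem 2.** *Let the losses be $L$-smooth on the set of points within distance $N\delta/(50\Phi L)$ of $\{F\le F(\tilde{\mathbf X}^0)\}$. For every $\epsilon_0>0$, Algorithm 2 almost surely returns a $\delta$-stationary point. Its expected number of evaluations is*

$$\mathcal O\Big(N+N\Big|\log\frac{\epsilon_0}{\Phi L}\Big|+\frac{\Phi L\Delta}{\delta^2}\Big),$$

*with an absolute implied constant.*

In the next theorem, an algorithm may know $\mathcal P,L,\Delta,\delta$ and $d$. It may choose its queries and output by any randomized adaptive rule. An *instance* is a family of $L$-smooth losses on $\mathcal P$ with $F(0)-\inf F\le\Delta$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal P$ be any comparison hypergraph, with any $\omega$, and suppose $\Phi^*L\Delta/\delta^2\ge CN$. For all sufficiently large $d$, consider any algorithm that returns a $\delta$-stationary point with probability at least $1/2$ on every instance.*

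*(a) On some instance it uses at least $c\,\Phi^*L\Delta/\delta^2$ expected evaluations.*

*(b) If, on each instance, it evaluates all comparisons equally often in expectation, then on some instance it uses at least $c\sqrt{D_{\max}}\,L\Delta/\delta^2$ expected evaluations.*

Thus, in this regime, the dimension-free minimax complexity of every hypergraph is

$$\Theta\big(\Phi^*L\Delta/\delta^2\big).$$

If one object belongs to every comparison, then $\Phi^*=\sqrt N$, in agreement with [15]. Part (b) shows that uniform sampling cannot attain the optimum when $\Phi^*\ll\sqrt{D_{\max}}$.

The following lemma verifies the smoothness assumptions for the standard models. All proofs are in the supplementary material.

**Lemma 2.** *The CKL and TSTE losses are $L$-smooth, with $L$ depending only on $\beta$. The STE losses satisfy the assumption of Theorem 2 for some finite $L$, provided every embedding whose rows are not all equal strictly violates some comparison.*

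## Examples

We compare the coefficients of $L\Delta/\delta^2$. For PAGE with sampling distribution $q$ [10, 12], the coefficient is $\sqrt N/L$ times the weighted mean-square smoothness constant. In the worst case over losses on $\mathcal P$, it equals

$$\Psi(q)=\Big(\max_v\sum_{p\ni v}\frac1{Nq_p}\Big)^{1/2}.$$

This value is attained by taking $f_p=\pm\frac L2\|\mathbf x_v\|^2$ for $p\ni v$, where $v$ is a maximizing object. With balanced signs, the Hessian-variance refinement of [12] lowers $\Psi(q)^2$ by at most $1/N$.

The rates $r_p=\Psi(q)\sqrt{Nq_p}$ are admissible, so Cauchy–Schwarz gives $\Phi^*\le\Psi(q)$ for every $q$. Also $D_v^2\le N\Psi(q)^2\sum_{p\ni v}q_p$. Summing over $v$ gives $\Psi(q)^2\ge\sum_vD_v^2/(\omega N)$.

The table shows three designs with $\omega\le4$:

- *Balanced:* all degrees are of order $D$.
- *Hub:* one object has degree $N^{2/3}$ and the others have bounded degree.
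- *Power law:* $D_v\asymp(n/v)^a$ with $1/2<a<2/3$.

| Method | Balanced | Hub | Power law |
|---|---|---|---|
| SVRG-SBB, bound of [3] | $N$ | $N$ | $N$ |
| SPIDER/PAGE, unstructured bound | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
| PAGE, uniform $q$, using sparsity | $\sqrt D$ | $N^{1/3}$ | $N^{a/2}$ |
| PAGE, best $q$, using sparsity | $\sqrt D$ | $\gtrsim N^{1/6}$ | $\gtrsim N^{a-1/2}$ |
| **DVR-SBB (optimal)** | $\sqrt D$ | $1$ | $1$ |

For balanced designs, Theorem 3 shows that PAGE is already optimal once sparsity is taken into account. For the other two, DVR-SBB removes the dependence on $N$ from the leading term.

## Conclusions

We determined the evaluation complexity of problem (1) for every comparison hypergraph and attained it with an SBB step size. The improvement comes from a different gradient estimator, which needs more memory than SVRG-SBB. The lower bound concerns the class of all smooth losses with the prescribed supports, in large dimension. Faster rates for a particular loss or for fixed $d$ are not excluded. As in [3], the theory does not cover the hinge loss. We report no numerical experiments.

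---

# Supplementary Materials

## Proof of Lemma 1

If $v\in p$, then $\bar r_p^{-2}\le1/D_v$, which gives (3). The upper bounds follow from $\bar r_p\le\sqrt{D_{\max}}$ and $\bar r_p\le\sum_{v\in p}\sqrt{D_v}$.

For any admissible $r$, Hölder's inequality gives

$$D_v\le\Big(\sum_{p\ni v}r_p\Big)^{2/3}\Big(\sum_{p\ni v}r_p^{-2}\Big)^{1/3}.$$

Hence $D_v^{3/2}\le\sum_{p\ni v}r_p$. Summing over $v$ counts each $r_p$ at most $\omega$ times. ∎

## Proof of Lemma 2

The function $x\mapsto\log(\beta+\|x\|^2)$ has gradient norm at most $\beta^{-1/2}$ and Hessian norm at most $2/\beta$. Since $|\sigma'|\le1$ and $|\sigma''|\le1/4$, the chain rule proves the claim for CKL and TSTE.

For STE, the Hessians are bounded on each convex set $U_R=\{\operatorname{diam}\mathbf X\le R\}$, where $\operatorname{diam}$ is the largest distance between two rows. Centered embeddings of diameter one form a compact set. The hypothesis and homogeneity therefore give $\max_p(A-B)\ge c'(\operatorname{diam}\mathbf X)^2$ for some $c'>0$.

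Thus $F(\mathbf X)\ge c'(\operatorname{diam}\mathbf X)^2/N$, and the sublevel set lies in some $U_R$. Its unit neighborhood lies in $U_{R+2}$. Take a smoothness constant $L$ on $U_{R+2}$ with $L\ge N\delta/(50\Phi)$. ∎

## Proofs of Theorems 1 and 2

We first control the inner loop. The lemma applies to both algorithms, with expectations conditional on the start of the epoch.

**Lemma 3 (Error of the inner loop).** *If the iterates stay in a set on which (2) holds, then $\mathbf E_t=\mathbf V_t-\nabla F(\mathbf X_t)$ satisfies*

$$\sum_{t=0}^{m-1}\mathbb E\|\mathbf E_t\|^2\le6\Phi^2L^2\sum_{t=0}^{m-1}\mathbb E\|\mathbf X_{t+1}-\mathbf X_t\|^2.$$

*Proof.* Let $e_p^t=\mathbf h_p-\nabla f_p(\mathbf X_t)$ at the start of iteration $t$, and let $y_p^t=\nabla f_p(\mathbf X_{t+1})-\nabla f_p(\mathbf X_t)$. Both are determined before the coins of iteration $t$ are tossed. Write $\mathbb E_t$ for expectation over those coins. Then

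$$e_p^{t+1}=\begin{cases}(\pi_p^{-1}-1)y_p^t&\text{with probability }\pi_p,\\ e_p^t-y_p^t&\text{otherwise.}\end{cases}$$

Hence $\mathbb E_te_p^{t+1}=(1-\pi_p)e_p^t$. For $p\ne q$, independence gives

$$\mathbb E_t\langle e_p^{t+1},e_q^{t+1}\rangle=(1-\pi_p)(1-\pi_q)\langle e_p^t,e_q^t\rangle.$$

Since $e_p^0=0$, all cross terms have expectation zero. Therefore $\mathbb E\|\mathbf E_t\|^2=N^{-2}\sum_p\mathbb E\|e_p^t\|^2$.

Using $\|e-y\|^2\le(1+\pi_p/2)\|e\|^2+(1+2/\pi_p)\|y\|^2$, we obtain

$$\mathbb E_t\|e_p^{t+1}\|^2\le\Big(1-\frac{\pi_p}2\Big)\|e_p^t\|^2+\frac3{\pi_p}\|y_p^t\|^2.$$

Summation yields $\sum_{t<m}\mathbb E\|e_p^t\|^2\le6\pi_p^{-2}\sum_{t<m}\mathbb E\|y_p^t\|^2$. Finally, by (2) and (3),

$$\sum_p\frac{\|y_p^t\|^2}{N^2\pi_p^2}\le\Phi^2L^2\sum_v\|(\mathbf X_{t+1}-\mathbf X_t)_v\|^2\sum_{p\ni v}r_p^{-2}\le\Phi^2L^2\|\mathbf X_{t+1}-\mathbf X_t\|^2.\qquad∎$$

**Proof of Theorem 1.** The gradient of $F$ is $L$-Lipschitz, so $1/(L+\epsilon)\le\eta_s\le1/\epsilon$. The descent lemma and the identity $2\langle\nabla F,\mathbf V\rangle=\|\nabla F\|^2+\|\mathbf V\|^2-\|\mathbf V-\nabla F\|^2$ give

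$$F(\mathbf X_{t+1})\le F(\mathbf X_t)-\frac{\|\nabla F(\mathbf X_t)\|^2}{2(L+\epsilon)}+\frac{\|\mathbf E_t\|^2}{2\epsilon}-\frac{\epsilon-L}2\|\mathbf X_{t+1}-\mathbf X_t\|^2.$$

Since $\epsilon\ge3\Phi L$ and $\Phi\ge1$, we have $3\Phi^2L^2/\epsilon\le\Phi L\le(\epsilon-L)/2$. By Lemma 3, the last two terms have nonpositive expected sum over each epoch. Telescoping proves the rate.

An epoch costs $N+2m$ expected evaluations. For the last claim, take $S=\lceil8\Phi L\Delta/(N\delta^2)\rceil$. ∎

**Proof of Theorem 2.** All snapshots lie in the sublevel set, so $\kappa_s\le L$. Let $\epsilon^*$ be the number of the form $2^j\epsilon_0$, $j\in\mathbb Z$, in $[50\Phi L,100\Phi L)$. Put $u_s=\log_2(\epsilon_s/\epsilon^*)\in\mathbb Z$.

*One epoch with $u_s\ge0$.* The iterates stay in the ball of radius $N\delta/(50\Phi L)$ around the snapshot, where (2) holds. The inner product of $\nabla F(\mathbf X_t)$ with the normalized direction is at least $\|\nabla F(\mathbf X_t)\|-2\|\mathbf E_t\|$, also when $\mathbf V_t=0$.

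Let $\bar G$ and $\bar E$ be the averages of $\|\nabla F(\mathbf X_t)\|$ and $\|\mathbf E_t\|$ over $t<N$. The descent lemma gives

$$F(\mathbf X_0)-F(\mathbf X_N)\ge N\eta_s\delta\,(\bar G-2\bar E-\delta/100).$$

Lemma 3 gives $\mathbb E\bar E^2\le6\delta^2/2500$, so $\Pr(\bar E>\delta/10)\le1/4$. If $\bar E\le\delta/10$ and $\bar G\ge\delta/2$, the epoch is not rejected. If $\bar G<\delta/2$, the draw of $\mathbf Y$ stops the algorithm with probability at least $1/2$. Thus, conditionally on the past,

$$\Pr(\text{reject})\le\tfrac14+\Pr(\text{stop}).\tag{6}$$

*Counting epochs.* An accepted epoch with $u_s\le0$ decreases $F$ by at least $\Lambda=N\delta^2/(404\Phi L)$. Consider

$$Z_s=2\big(F(\tilde{\mathbf X}^s)-\inf F\big)/\Lambda+|u_s|\ge0.$$

A rejection with $u_s\ge0$ increases $Z_s$ by one. Every other non-final epoch decreases it by at least one.

Let $S$ be the total number of epochs. Let $R_K$ count the rejections with $u_s\ge0$ among the first $K$ epochs. Then $\min(S,K)-1\le Z_0+2R_K$. The algorithm stops at most once, so (6) gives $\mathbb ER_K\le\frac14\mathbb E\min(S,K)+1$. Letting $K\to\infty$ yields $\mathbb ES\le2Z_0+6$.

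Each epoch costs at most $5N$ evaluations in conditional expectation, and

$$Z_0\le\frac{808\,\Phi L\Delta}{N\delta^2}+\Big|\log_2\frac{\epsilon_0}{\Phi L}\Big|+7.\qquad∎$$

## Proof of Theorem 3

We place an independent hard problem, called a *block*, in each row of $\mathbf X$. Chains of hidden directions, the bounded radial map and smooth gates are taken from [23, 24, 15]. The additional ingredient is a scalar clock. It lets different comparisons release hidden vectors at different frequencies, while a single chain checks that enough of them have been found.

### The block

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ such that:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$;
- $\chi$ equals $1$ on $[-3,3]$ and vanishes outside $(-4,4)$.

Put $\varrho(\tau)=\int_{-\infty}^\tau\psi$.

A block has $D$ components, weights $\alpha_i>0$ with $\sum_i\alpha_i^2=1$, and $J\ge1$ stages. Define

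$$P_i=\max\{1,4D\alpha_i\},\qquad j_i(t)=\lceil t/P_i\rceil.$$

The variables are a clock $\tau\in\mathbb R$ and vectors $y_{ij},z_t\in\mathbb R^M$, for $1\le i\le D$ and $1\le j,t\le J$. The hidden unit vectors $\xi_{ij},\zeta_t$ are independent and uniform on $\{\pm M^{-1/2}\}^M$.

Set $a_0=1$, $a_{J+1}=0$, and, for $1\le t\le J$,

$$a_t=\frac{\langle\zeta_t,z_t\rangle}{\sqrt{1+\|z_t\|^2}},\qquad b_t=\sum_i\alpha_i^2\Big[1-\psi\big(\|y_{i,j_i(t)}/\alpha_i-\xi_{i,j_i(t)}\|^2\big)\Big].$$

Define

$$g_i=-\alpha_iP_i\sum_{j=1}^J\chi(\tau/P_i-j)\sin\big(\langle\xi_{ij},y_{ij}\rangle/P_i\big),$$

$$G=\sum_{t=1}^J\Big[\frac{\|z_t\|^2}8-\underbrace{(1+a_t)\chi(\tau-t)\psi(2a_{t-1})\psi(b_t)}_{\text{forward term}}-\underbrace{(1+a_t)\psi(2a_{t+1})}_{\text{backward term}}\Big],$$

$$W=2\varrho(\tau)-\tau-2\sum_{t=1}^J\psi(a_t)\big(\varrho(\tau-t+1)-\varrho(\tau-t)\big).$$

With absolute constants $\gamma,\Gamma>0$ chosen below, let

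$$R=\tfrac12\|y\|^2+\gamma G+\Gamma W,\qquad H_i=g_i+R/D,\qquad H=\sum_iH_i.$$

**Lemma 4 (Regularity).** *There is an absolute constant $C_1$ bounding $\|\nabla_yG\|$ and $|\partial_\tau G|$. For a constant $\ell$ depending only on $\gamma$ and $\Gamma$, each $\nabla H_i$ is $(\ell/D)$-Lipschitz and $H(0)-\inf H\le\ell J$.*

*Proof.* Direct differentiation gives $|a_t|\le1$, $\|\nabla a_t\|\le1$ and $\|\nabla^2a_t\|\le6$.

The map $x\mapsto\psi(\|x\|^2)$ has gradient and Hessian bounded independently of $M$. Hence the $i$-th summand of $b_t$ has gradient $\mathcal O(\alpha_i)$ and Hessian $\mathcal O(1)$. These summands use disjoint variables and $\sum_i\alpha_i^2=1$, so $b_t$ has gradient and Hessian $\mathcal O(1)$.

At any point, at most eight forward terms contribute to the value or derivatives of $G$. They are the only terms of $G$ involving $y$ or $\tau$, which gives $C_1$. The backward terms couple only adjacent $z_t$, so their total Hessian is $\mathcal O(1)$. The $z$-part of $\nabla^2W$ is block diagonal, and at most two summands of $W$ have nonzero derivatives in $\tau$. Hence $\|\nabla^2R\|=\mathcal O(1+\gamma+\Gamma)$.

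At most eight summands of $g_i$ contribute at any point, each with Hessian $\mathcal O(\alpha_i/P_i)=\mathcal O(1/D)$. This proves the smoothness claim.

Finally, $H(0)=0$. Cauchy–Schwarz gives $|\sum_ig_i|\le\sqrt8\|y\|$, so $\sum_ig_i+\frac12\|y\|^2\ge-4$. Also $G\ge-4J$ and $W\ge-1-2J$. These inequalities bound the gap. ∎

We now fix

$$\gamma=\frac1{8(C_1+1/16)},\qquad c_0=\frac\gamma{16},\qquad\Gamma=1+\gamma C_1+3\sqrt8\,\|\chi'\|_\infty.$$

Thus $\ell$ is an absolute constant.

**Lemma 5 (No early stationary point).** *If $\|\nabla H\|<c_0$, then $a_J\ge1/4$.*

*Proof.* We examine the variables $z$, $y$ and $\tau$ in turn.

*Step 1: the chain.* Regarded as a function of the quantities $a_t$, every term of $H$ is nonincreasing in each of them. Hence $\nabla_{z_t}H=\gamma(z_t/4-c_t\nabla a_t)$, where

$$c_t\ge\chi(\tau-t)\psi(2a_{t-1})\psi(b_t)+\psi(2a_{t+1}).\tag{7}$$

We claim that

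$$c_t\ge1\ \Longrightarrow\ a_t\ge1/2.\tag{8}$$

Drop the index $t$, and put $w=\sqrt{1+\|z\|^2}$ and $\bar z=z/w$. Then $\nabla a=(\zeta-a\bar z)/w$ and $\|\bar z\|^2=1-w^{-2}$, so

$$\Big\langle\frac z4-c\nabla a,\ \bar z-\zeta\Big\rangle=\frac cw\Big(1-a^2-\frac a{w^2}\Big)+\frac w4\big(\|\bar z\|^2-a\big).$$

Suppose $c\ge1$. If $|a|\le1/2$, the two terms are at least $1/(4w)$ and $w/8-1/(4w)$. If $a<-1/2$, they are at least $0$ and $w/8$. In both cases the sum is at least $1/8$. Since $\|\bar z-\zeta\|\le2$, this would give $\|\nabla_zH\|\ge c_0$. This proves (8).

*Step 2: the variables $y$.* Let

$$e_{ij}=y_{ij}-\alpha_i\chi(\tau/P_i-j)\cos\big(\langle\xi_{ij},y_{ij}\rangle/P_i\big)\xi_{ij}.$$

Then $e=\nabla_yH-\gamma\nabla_yG$, so $\|e\|\le c_0+\gamma C_1=1/8$. Consequently $\|y\|\le\sqrt8+1/8\le3$.

*Step 3: the clock.* Since $P_i\ge1$, we have $|\partial_\tau\sum_ig_i|\le\sqrt8\|\chi'\|_\infty\|y\|$. The choice of $\Gamma$ therefore implies $|\partial_\tau W|<1$.

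Let $t^*$ be the largest index in $\{0,\dots,J\}$ with $a_{t^*}\ge1/4$. Backward induction with (7) and (8) gives $\psi(a_t)=1$ for $1\le t<t^*$. For $t>t^*$ we have $\psi(a_t)=0$. With $\lambda=\psi(a_{t^*})$, telescoping yields

$$\partial_\tau W=2\big[(1-\lambda)\psi(\tau-t^*+1)+\lambda\psi(\tau-t^*)\big]-1.$$

This equals $1$ for $\tau\ge t^*+1$ and $-1$ for $\tau\le t^*-1$. Hence $|\tau-t^*|<1$.

*Step 4: the next stage.* Suppose $t^*<J$, and let $t=t^*+1$. For $j=j_i(t)$, we have $|\tau/P_i-j|\le3$, so $\chi(\tau/P_i-j)=1$.

Call $i$ *good* if $\|e_{ij}\|\le\alpha_i/4$ for this $j$. For good $i$, we have $\|y_{ij}\|\le5\alpha_i/4\le P_i/2$, so the cosine is at least $7/8$. Thus $\|y_{ij}/\alpha_i-\xi_{ij}\|\le3/8$, and $i$ contributes $\alpha_i^2$ to $b_t$. The other indices satisfy $\sum\alpha_i^2\le16\|e\|^2\le1/4$.

Hence $b_t\ge3/4$. Now (7) gives $c_t\ge1$, and (8) contradicts the maximality of $t^*$. ∎

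### From blocks to an instance

Put

$$\theta=\frac{c_0^2L\Delta}{4\ell^2N\delta^2}.$$

Let $Q_p$ be the number of evaluations of $f_p$, and let $Q=\sum_pQ_p$.

**Proposition 1.** *Let $\mathcal V$ be a set of objects with $\theta D_v\ge1$. For $v\in\mathcal V$, take $\nu_v>0$ and $\alpha_{v,p}>0$ with $\sum_{v\in\mathcal V}\nu_v\le1$ and $\sum_{p\ni v}\alpha_{v,p}^2=1$. For every $\bar Q$ and all sufficiently large $d$, there is a random instance such that, for every algorithm, the following implication holds with probability at least $3/4$.*

*If the algorithm returns a $\delta$-stationary point with $Q\le\bar Q$, then the objects $v\in\mathcal V$ that violate*

$$\sum_{p\ni v}\alpha_{v,p}^3Q_p\ge\theta/1024\tag{9}$$

*have total $\nu$-weight at most $1/4$.*

*Proof. The instance.* For each $v\in\mathcal V$, take an independent block $H^v=\sum_{p\ni v}H_p^v$ with weights $\alpha_{v,p}$ and $J_v=\lfloor\theta D_v\rfloor\ge\theta D_v/2$ stages. Pad the blocks with unused coordinates to a common dimension $d$. Set

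$$A_v=\frac{LD_v}{\ell N},\qquad\lambda_v=\frac{2\delta\sqrt{\nu_v}}{c_0A_v},\qquad f_p(\mathbf X)=N\sum_{v\in p\cap\mathcal V}A_v\lambda_v^2H_p^v(\mathbf x_v/\lambda_v).$$

By Lemma 4, each term of $f_p$ is $L$-smooth. The terms use distinct rows, so $f_p$ is $L$-smooth. Also

$$F(0)-\inf F\le\sum_vA_v\lambda_v^2\ell\theta D_v=\sum_v\nu_v\Delta\le\Delta.$$

By Lemma 5,

$$a_{J_v}<1/4\text{ in block }v\ \Longrightarrow\ \|\nabla_{\mathbf x_v}F\|^2\ge4\nu_v\delta^2.\tag{10}$$

*A simulated oracle.* An evaluation of $f_p$ queries one component of every block $v\in p\cap\mathcal V$. In each block, we maintain a set of *revealed* vectors, initially empty. Stage $t$ is *ready* if

$$\sum_{i:\ \xi_{i,j_i(t)}\text{ revealed}}\alpha_i^2>1/4.$$

Let $t^\circ\in\{0,\dots,J\}$ be the largest index such that stages $1,\dots,t^\circ$ are all ready. The revealed $\zeta$'s are $\zeta_1,\dots,\zeta_{t^\circ}$. Obtain $R^\circ$ from $R$ by deleting:

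- the summands of each $b_t$ whose vector $\xi$ is unrevealed;
- the forward terms and the summands of $W$ with $t>t^\circ$;
- the backward terms with $t\ge t^\circ$.

Answer a query to component $i$ with the value and gradient of $g_i+R^\circ/D$. Then reveal the at most eight vectors $\xi_{ij}$ with $|\tau/P_i-j|<4$, and update $t^\circ$.

Each answer depends only on vectors revealed by the end of that query. The queries alone determine which vectors are revealed. Thus, conditionally on the algorithm's random seed and all revealed vectors, the unrevealed ones remain independent and uniform.

*Agreement with the true oracle.* Call a point *blind* if, in every block, $\langle\xi_{ij},y_{ij}\rangle\le\|y_{ij}\|/8$ and $\langle\zeta_t,z_t\rangle\le\|z_t\|/8$ for all currently unrevealed vectors.

In the simulated run, Hoeffding's inequality bounds the failure probability of each such inequality by $e^{-M/128}$. The number of hidden vectors does not depend on $M$. For large $M$, a union bound therefore shows that, with probability at least $3/4$, the first $\lfloor\bar Q\rfloor$ queries and any output made by then are blind.

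At a blind point, every deleted term vanishes together with its gradient:

- For unrevealed $\xi_{ij}$, put $x=\|y_{ij}\|/\alpha_i$. Then $\|y_{ij}/\alpha_i-\xi_{ij}\|^2\ge x^2-x/4+1>1/2$.
- For $t>t^\circ$, we have $a_t\le1/8$, so $\psi$ and $\psi'$ vanish at both $a_t$ and $2a_t$.
- The remaining deleted term is the forward term at $t^\circ+1$, if $t^\circ<J$. That stage is not ready, so $b_{t^\circ+1}\le1/4$.

On this event, the true and simulated runs coincide up to the budget $\bar Q$. At an output made within the budget, every block with $t^\circ<J$ has $a_J\le1/8$.

*The cost of finishing a block.* If $t^\circ=J$, then

$$\sum_{t=1}^J\ \sum_{i:\ \xi_{i,j_i(t)}\text{ revealed}}\alpha_i^2>J/4.$$

Indices with $4D\alpha_i<1$ contribute at most $J/16$. For any other index, each revealed vector serves at most $\lceil P_i\rceil\le8D\alpha_i$ stages, and at most $8Q_i$ vectors are revealed. Hence

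$$64D\sum_i\alpha_i^3Q_i\ge J/8\ge\theta D/16,$$

which is (9).

Thus (10) applies to every object violating (9). If the output is $\delta$-stationary, their total weight is at most $1/4$. ∎

### Completing the proof

**Proof of Theorem 3.** Choose $C$ so that the hypothesis implies $\theta\Phi^*\ge128$.

(a) In the variables $w_p=r_p^{-2}$, program (4) minimizes the convex function $\sum_pw_p^{-1/2}$ under linear constraints. The minimum is attained with all $w_p>0$. At the optimal $r$, the KKT conditions give $\mu_v\ge0$ such that

$$r_p^3=\sum_{v\in p}\mu_v,\qquad\mu_v>0\ \Longrightarrow\ \sum_{p\ni v}r_p^{-2}=1.$$

Consequently $\sum_v\mu_v=\sum_pr_p^{-2}\sum_{v\in p}\mu_v=N\Phi^*$. Put $\nu_v=\mu_v/(N\Phi^*)$.

Call an object *small* if $\mu_v>0$ and $D_v<(\Phi^*)^2/128$. At a small object, comparisons with $r_p>\Phi^*/8$ contribute less than $1/2$ to $\sum_{p\ni v}r_p^{-2}=1$. Hence

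$$\sum_{v\text{ small}}\mu_v\le2\sum_{p:\ r_p\le\Phi^*/8}r_p^{-2}\sum_{v\in p}\mu_v=2\sum_{p:\ r_p\le\Phi^*/8}r_p\le\frac{N\Phi^*}4.$$

Let $\mathcal V$ consist of the other objects with $\mu_v>0$. It has $\nu$-weight at least $3/4$, and each of its objects satisfies $\theta D_v\ge\Phi^*\ge1$.

Apply Proposition 1 with $\alpha_{v,p}=1/r_p$ and $\bar Q=\theta N\Phi^*/4096$. When its implication holds, success within $\bar Q$ evaluations forces (9) on objects of weight at least $1/2$. This gives

$$\frac\theta{2048}\le\sum_v\nu_v\sum_{p\ni v}r_p^{-3}Q_p=\frac Q{N\Phi^*},$$

contradicting $Q\le\bar Q$.

Success within $\bar Q$ evaluations therefore has probability at most $1/4$. Since the overall success probability is at least $1/2$, we get $\mathbb EQ\ge\bar Q/4$. This holds on average over the random instance, and hence on some fixed instance.

(b) Let $v$ have degree $D_{\max}$. Lemma 1 gives $D_{\max}\ge\Phi^*$, so $\theta D_{\max}\ge1$. Apply Proposition 1 with

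$$\mathcal V=\{v\},\qquad\nu_v=1,\qquad\alpha_{v,p}=D_{\max}^{-1/2},\qquad\bar Q=\theta N\sqrt{D_{\max}}/1024.$$

Condition (9) becomes $\sum_{p\ni v}Q_p\ge D_{\max}\bar Q/N$. By assumption, $\mathbb E\sum_{p\ni v}Q_p=D_{\max}\mathbb EQ/N$. Markov's inequality gives

$$\frac12\le\frac14+\Pr(Q>\bar Q)+\Pr\Big(\sum_{p\ni v}Q_p\ge\frac{D_{\max}\bar Q}N\Big)\le\frac14+\frac{2\,\mathbb EQ}{\bar Q}.$$

Thus $\mathbb EQ\ge\bar Q/8$ on some instance. Since $\theta N$ is an absolute constant times $L\Delta/\delta^2$, both parts follow. ∎
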